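\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Qf}{\mathcal{Q}_f}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dexp}{\mathcal{D}_0^{\exp}}
\newcommand{\Ar}{\textup{($\mathcal{A}_r$)}}
\newcommand{\Au}{\textup{($\mathcal{A}_u$)}}
\newcommand{\Alsc}{\textup{($\mathcal{A}_{\mathrm{lsc}}$)}}
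\DeclareMathOperator*{\essinf}{ess\,inf}

\title{A Short Proof of the BSDE Characterization\\
of a Robust Utility Problem with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Kaaka\"i, Matoussi and
Tamtalini on robust utility with a time consistent penalty, jumps and unbounded
data: an optimal probability exists, and the value process is the unique
solution of a quadratic-exponential BSDE. We solve the equation first and read
the optimal probability from its solution. Two hypotheses of the original
statement, a Lindeberg condition and the equivalence of the optimal probability
to the reference one, are not needed.
\end{abstract}

\section*{Introduction}

An agent who ranks payoffs by expected utility has to commit to a probability,
and seldom knows which one is right. A common remedy is to consider all
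probabilities $Q$ that are absolutely continuous with respect to a reference
$P$, to penalize each according to its distance from $P$, and to retain the
worst case. The value of this minimization problem evolves in time, and one
would like to describe it by a backward stochastic differential equation (BSDE).

For the entropic penalty and unbounded utilities, this was done by \citet{BMS}
in a continuous filtration and by \citet{JMN} in a model with jumps. More
general time consistent penalties were treated in a Brownian filtration by
\citet{DHB} for bounded data and by \citet{FMM} for unbounded data, and with
jumps and bounded data by \citet{LS}. The combination of jumps and unbounded
data is due to \citet{KMT}. They first obtain an optimal probability by a
Koml\'os argument. This requires the lower semicontinuity of the penalty as a
function of the density, which they prove under a Lindeberg condition. Assuming
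that the optimal probability is equivalent to $P$, they derive the BSDE from the
optimality principle of \citet{EK}. The moment bounds then come from two
exponential transforms, and uniqueness from the $\theta$-method of \citet{BH}.
Equations of this type can also be solved by approximating the generator, as in
\citet{EMN} and, for marked point processes, \citet{GLX}.

In this paper we prove all the conclusions of \citet{KMT} in the opposite order
(Theorem~\ref{main} and Corollary~\ref{comparison}). The proof rests on one
entropy inequality and one identity for the cost of a probability. The value
process satisfies the BSDE up to an increasing predictable process $K$. Nearly
optimal probabilities give little weight to the increase of $K$, so the entropy
inequality bounds $P(K_T=K_t\mid\F_t)$ away from zero. This is impossible just
before the predictable time at which $K$ reaches a positive level, and hence
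$K=0$. The cost identity then shows that every solution of the BSDE is the value
process, which gives uniqueness, comparison and the optimal probability at once.
We need no compactness or semicontinuity on the space of densities, no
approximating BSDEs, no exponential transform of the equation and no
$\theta$-method.

Several ingredients are borrowed. The process $K$ appears in
\citet[Corollary~2.1]{DHB}, who remove it by means of an equivalent optimal
probability, and who also use its predictable hitting times in their Theorem~3.2.
Step~3 of our proof adapts to jumps the verification argument of
\citet[Theorem~3.3]{DHR}. Lemma~\ref{entropy} is a martingale criterion in the
style of \citet{LM}, and Lemma~\ref{selection} uses the parallelogram argument
of \citet{Cs}. The Garsia--Neveu lemma serves the same purpose as in \citet{BE}
and \citet{KMT}. The new point is Step~2, which removes $K$ without any optimal
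probability. Its last lines are a form of a classical fact about ends of
predictable sets, going back to \citet{Az}.

Section~\ref{framework} fixes the framework. Section~\ref{estimates} contains
the entropy inequality, the cost identity and the choice of a coefficient.
Section~\ref{sec:bsde} states and proves the theorem. The Appendix discusses the
hypotheses and is not used in the proof.

\section{Framework of the robust problem}\label{framework}

\subsection{Setting and notation}

We work on a basis $(\Omega,\F_T,(\F_t)_{t\le T},P)$ that satisfies the usual
conditions, with $T<\infty$ and $\F_0$ trivial. It carries a $d$-dimensional
Brownian motion $W$ and an integer-valued random measure $\mu$ on
$[0,T]\times E$, where $E=\R^d\setminus\{0\}$. The compensator of $\mu$ is
\[
\nu(dt,dx)=\nu_t(dx)\,dt,\qquad \nu_t(dx)=\xi_t(x)\lambda(dx),
\]
with $\lambda$ a $\sigma$-finite measure and $\xi$ predictable, positive and
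bounded. We write $\widetilde\mu=\mu-\nu$, and $\star$ denotes integration
against a random measure. ``Almost everywhere'' refers to $dt\otimes P$, or to
$dt\otimes P\otimes\lambda$ for functions of $x$. We set $0\cdot\infty=0$.

A predictable pair $q=(\eta_t,\psi_t(x))$ is called an \emph{integrand} if
\[
\int_0^T|\eta_t|^2dt+(\psi^2\wedge|\psi|)\star\nu_T<\infty\quad\text{a.s.}
\]
This is the condition under which the local martingale
$q\cdot M:=\eta\cdot W+\psi\star\widetilde\mu$ is defined
\citep[II.1.33]{JS}. We assume the weak representation property: every local
martingale starting from $0$ equals $q\cdot M$ for some integrand $q$, which is
then unique a.e. Since $\nu(\{t\}\times E)=0$, it follows that \emph{no local
martingale jumps at a predictable time}. We use the following spaces.
\begin{itemize}
\item $L^{\exp}$: random variables $X$ with $\E e^{c|X|}<\infty$ for all $c>0$.
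\item $\Dexp$: c\`adl\`ag adapted processes $Y$ with
$Y^*:=\sup_t|Y_t|\in L^{\exp}$.
\item $\mathcal H^{2,p}\times\mathcal H^{2,p}_\lambda$: predictable pairs
$(\eta,\psi)$ with
$\big(\int_0^T|\eta_t|^2dt+\psi^2\star\nu_T\big)^{1/2}\in L^p$.
\end{itemize}

Besides It\^o's formula, the Doob--Meyer decomposition and the inequalities of
Doob and Burkholder--Davis--Gundy, we use three textbook results.
\begin{enumerate}
\item[(T1)] \emph{Girsanov's theorem} \citep[III.3.11]{JS}. Let $Q\ll P$ have
density process $D$. Let $N$ be a local martingale with $N_0=0$ such that $[N,D]$
has locally integrable variation, with compensator $\langle N,D\rangle$. Then
$N-D_-^{-1}\cdot\langle N,D\rangle$ is a local $Q$-martingale.
\item[(T2)] \emph{The Garsia--Neveu lemma} \citep[VI.99]{DM}. If $B$ is
predictable and increasing, $B_0=0$, and
$\E[B_T-B_\tau\mid\F_\tau]\le\E[\Xi\mid\F_\tau]$ for all stopping times
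$\tau\le T$, then $\|B_T\|_p\le p\|\Xi\|_p$ for $p\ge1$.
\item[(T3)] \emph{Measurable projection and selection}
\citep[III.22--23]{CV}. A measurable subset of the product of a complete finite
measure space and a Polish space has a measurable projection on the first
factor, and a measurable selection over this projection.
\end{enumerate}

\subsection{The minimization problem}

Let $f(x)=(1+x)\log(1+x)-x$ for $x\ge-1$, and $f(x)=\infty$ for $x<-1$. Its
conjugate is $f^*(y)=e^y-1-y$, and we have the elementary inequalities
\begin{equation}\label{young}
|xy|\le f(x)+f^*(|y|),\qquad f(x)\ge\tfrac13(x^2\wedge|x|).
\end{equation}
Let $L^0(\lambda)$ be the Polish space of real measurable functions on $E$,
modulo null sets, with local convergence in measure. For $q=(\eta,\psi)$ and
$z=(\vartheta,\varphi)$ in $\R^d\times L^0(\lambda)$, put
\[
h_t(q)=\frac{|\eta|^2}2+\int_E f(\psi)\,d\nu_t,\qquad
h^*_t(z)=\frac{|\vartheta|^2}2+\int_E f^*(|\varphi|)\,d\nu_t,
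\]
and $\langle z,q\rangle_t=\vartheta\cdot\eta+\int_E\varphi\psi\,d\nu_t$ when
$\varphi\psi\in L^1(\nu_t)$.

A \emph{model} is a pair $(D,q)$, where $q$ is predictable and $D$ is a
nonnegative local martingale with $D=1+(D_-q)\cdot M$. The density process $D$ of
any $Q\ll P$ gives a model, by the representation property and because $D$ is
absorbed at $0$. We call $q$ the \emph{coefficient} of $Q$; it is determined
$dt\otimes Q$-a.e. Any integrand $q$ with $\psi\ge-1$ also gives a model, with
$D=D^q:=\mathcal E(q\cdot M)$, the stochastic exponential.

The penalty rate is a function $r(t,\omega,q)\in[0,\infty]$ of
$q\in\R^d\times L^0(\lambda)$. It is measurable for the product of the
predictable and Borel $\sigma$-fields, convex in $q$, and $r(t,0)=0$. The other
data are constants $\alpha,\overline\alpha\ge0$ and $\beta>0$, progressively
measurable processes $\delta\ge0$ and $U$, and a random variable
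$\overline U_T$. The assumptions are as follows.
\begin{enumerate}
\item[\Ar] There are $k_1,k_2>0$ such that $r(t,q)\ge k_1h_t(q)-k_2$.
\item[\Au] The rate $\delta$ is bounded, and $\int_0^T|U_t|dt$ and
$\overline U_T$ belong to $L^{\exp}$.
\item[\Alsc] If predictable pairs $q^n=(\eta^n,\psi^n)$ converge a.e.\ to $q$ and
$(0,\sup_n|\psi^n|)$ is an integrand, then
$r(t,q_t)\le\liminf_n r(t,q^n_t)$ a.e.
\end{enumerate}
The first two are in force throughout. The third is used only to show that the
infimum is attained.

\begin{Remark}\label{source}
The standing assumptions of \citet{KMT} imply ours. There, the representation
property is postulated with square integrable jump integrands, and $r$, defined
and lower semicontinuous on $\R^d\times L^2(\lambda)$, is evaluated at the
coefficient of an arbitrary $Q\ll P$. So in that framework jump integrands take
their values in $L^2(\lambda)$; note that every nonnegative integrand is, up to
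stopping, a coefficient. Extend $r$ by $+\infty$ outside $L^2(\lambda)$. In the
situation of \Alsc{} we have $\sup_n|\psi^n_t|\in L^2(\lambda)$, hence
$\psi^n_t\to\psi_t$ in $L^2(\lambda)$ by dominated convergence, and \Alsc{}
holds. The same is true if $L^2(\lambda)$ is read as $L^2(\nu_t)$. Our
formulation also covers filtrations in which integrands need not be square
integrable. For instance, the entropic rate $r=h$ always satisfies \Alsc{}, by
Fatou's lemma.
\end{Remark}

Let $\Qf$ be the set of $Q\ll P$ whose coefficient satisfies
$\E_Q\int_0^Tr(t,q_t)dt<\infty$, and let $S_t=\exp(-\int_0^t\delta_sds)$. For
$Q\in\Qf$ and a stopping time $\tau\le T$, the remaining cost and the value are
\begin{align*}
\widetilde V(Q,\tau)&=\frac1{S_\tau}\E_Q\Big[\int_\tau^TS_t\big(\alpha U_t
+\beta r(t,q_t)\big)dt+\overline\alpha S_T\overline U_T\Bigm|\F_\tau\Big],\\
V(Q,\tau)&=Q\text{-}\essinf\big\{\widetilde V(Q',\tau):\
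Q'\in\Qf,\ Q'=Q\text{ on }\F_\tau\big\}.
\end{align*}
They are well defined by Lemma~\ref{entropy} below. The problem is to minimize
$\Gamma(Q):=\widetilde V(Q,0)$ over $\Qf$ and to describe the value.

It is convenient to absorb the discounting. Put
\[
X=\alpha\int_0^TS_tU_tdt+\overline\alpha S_T\overline U_T,\qquad
\ell_t(q)=\beta S_t\,r(t,q),\qquad L^q_t=\int_0^t\ell_s(q_s)ds .
\]
Then $X\in L^{\exp}$, and
\begin{equation}\label{J}
J_\tau(Q):=\E_Q[X+L^q_T-L^q_\tau\mid\F_\tau]
=S_\tau\widetilde V(Q,\tau)+\alpha\int_0^\tau S_tU_tdt .
\end{equation}
Since $S$ is bounded above and away from zero, a probability $Q\ll P$ belongs to
$\Qf$ if and only if $\E_QL^q_T<\infty$, and there is a constant $\kappa\ge1$
with
\begin{equation}\label{kappa}
h_t(q)\le\kappa\,(1+\ell_t(q)).
\end{equation}
By \eqref{young} and \eqref{kappa}, a predictable $q$ with $L^q_T<\infty$ a.s.\
is an integrand with $\psi\ge-1$. Finally, we set
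\[
g_t(z)=\sup_q\big\{\langle z,q\rangle_t-\ell_t(q)\big\}\ \ge0,
\]
where $q$ ranges over the pairs for which both terms are finite.

\section{Estimates and existence of an optimal coefficient}\label{estimates}

\subsection{Auxiliary estimates}

We start with the entropy inequality. Let $c_0=2+\kappa T$.

\begin{Lemma}\label{entropy}
Let $(D,q)$ be a model with $\Lambda:=\E\int_0^TD_s\ell_s(q_s)ds<\infty$. Then
$D$ is the density process of some $Q\in\Qf$, and $\E_QL^q_T=\Lambda$. If $q=0$
on $(0,t]$, which is no restriction for $t=0$, then for every real random variable
$\zeta$ with $\E e^\zeta<\infty$,
\begin{equation}\label{ent}
\E_Q[\zeta-\kappa L^q_T\mid\F_t]\le c_0+\log\E[e^\zeta\mid\F_t].
\end{equation}
In particular, $L^{\exp}\subset L^1(Q)$.
\end{Lemma}

\begin{proof}
The function $f$ is smooth on $[0,\infty)$. For $x\ge0$ and $y\ge-1$ we have
$x^2f''(x)\le x$ and, since $f$ is convex with $f(0)=0$,
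\[
f(x+xy)-f(x)-f'(x)xy=(1+x)f\Big(\frac{xy}{1+x}\Big)\le xf(y).
\]
As $f(1)<1$, It\^o's formula gives
\[
f(D)\le1+f'(D_-)\cdot D+\frac12\int_0^\cdot D_s|\eta_s|^2ds
+\big(D_-f(\psi)\big)\star\mu .
\]
The last two terms together have compensator $\int_0^\cdot D_sh_s(q_s)ds$. By
localization, Fatou's lemma and \eqref{kappa}, every stopping time $\tau$ with
values in $[t,T]$ satisfies
\begin{equation}\label{fD}
\E[f(D_\tau)\mid\F_t]\le1+\kappa T
+\kappa\,\E\Big[\int_t^TD_s\ell_s(q_s)ds\Bigm|\F_t\Big].
\end{equation}
With $t=0$ this shows that the family $(D_\tau)$ is uniformly integrable, because
$f$ is superlinear. So $D$ is a martingale and defines a probability $Q$. By
Fubini's theorem $\E_QL^q_T=\Lambda$, and the last conditional expectation in
\eqref{fD} equals $\E_Q[L^q_T\mid\F_t]$. To get \eqref{ent}, apply the inequality
$xy\le f(x)+e^y$, valid for $x\ge0$, to $x=D_T$ and
$y=\zeta-\log\E[e^\zeta\mid\F_t]$, and use \eqref{fD}.
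\end{proof}

To check that $\Lambda$ is finite, we note that for a model $(D,q)$ and a
continuous adapted increasing process $B$ with $B_0=0$,
\begin{equation}\label{bounded}
B_T\le n\quad\Longrightarrow\quad\E\int_0^TD_s\,dB_s\le n .
\end{equation}
Indeed, $\E\int_0^\sigma D_sdB_s=\E[D_\sigma B_\sigma]\le n$ for every stopping
time $\sigma$ such that $D_{\cdot\wedge\sigma}$ is a martingale.

In the rest of this section, \emph{$Y$ is any submartingale in $\Dexp$}. We write
its Doob--Meyer decomposition as
\begin{equation}\label{DM}
Y=Y_0+A-z\cdot M,\qquad z=(\vartheta,\varphi).
\end{equation}

\begin{Lemma}\label{moments}
We have $z\in\mathcal H^{2,p}\times\mathcal H^{2,p}_\lambda$ for all $p\ge1$, and
$\E\int_0^Th^*_t(cz_t)dt<\infty$ for all $c>0$.
\end{Lemma}

\begin{proof}
By (T2) with $\Xi=2Y^*$, the variable $A_T$ has moments of all orders. Let
$N=z\cdot M$. Then $N^*\le A_T+2Y^*$ has all moments, and so does $[N]_T$ by the
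Burkholder--Davis--Gundy inequality. Applying (T2) with $\Xi=[N]_T$ to the
compensator $\int_0^\cdot|\vartheta_t|^2dt+\varphi^2\star\nu$ of $[N]$ proves the
first claim. Next, $A$ jumps only at predictable times and $N$ never does, so
$|\Delta N|\le2Y^*$. Since $f^*(y)\le y^2e^y$ for $y\ge0$,
\[
\E\big[f^*(c|\varphi|)\star\nu_T\big]=\E\sum_{t\le T}f^*(c|\Delta N_t|)
\le c^2\,\E\big[e^{2cY^*}[N]_T\big]<\infty.\qedhere
\]
\end{proof}

The process $\rho_t=3+h^*_t(2\kappa z_t)$ is therefore $dt\otimes P$-integrable.
By \eqref{young} and \eqref{kappa}, for every $q$,
\begin{equation}\label{pairing}
|\vartheta_t\cdot\eta|+\int_E|\varphi_t\psi|\,d\nu_t
\le\frac{h_t(q)+h^*_t(2\kappa z_t)}{2\kappa}
\le\frac{\ell_t(q)+\rho_t}2-1 .
\end{equation}
Hence $0\le g_t(z_t)\le\rho_t$. The sets $\{g_t(z_t)>a\}$ are projections, so by
(T3), applied to the completed predictable $\sigma$-field, $g_t(z_t)$ is a.e.\
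equal to a predictable process. We define
\[
K_t=A_t-\int_0^tg_s(z_s)ds,\qquad
G_t(q)=g_t(z_t)+\ell_t(q)-\langle z_t,q\rangle_t ,
\]
with $G_t(q)=\infty$ when $\ell_t(q)=\infty$. The process $K$ is predictable and
of finite variation. The \emph{gap} $G_t$ is nonnegative and convex, with
$G_t(0)\le\rho_t$, and \eqref{pairing} shows that
\begin{equation}\label{gap}
G_t(q)\le1\quad\Longrightarrow\quad\ell_t(q)\le\rho_t .
\end{equation}
The next result is the cost identity.

\begin{Proposition}\label{identity}
For $Q\in\Qf$ with coefficient $q$, the process
\[
R=Y+L^q-K-\int_0^\cdot G_s(q_s)ds
\]
is a local $Q$-martingale. If $K$ is increasing, then $R$ is a $Q$-martingale. If
moreover $Y_T=X$, then for every stopping time $\tau\le T$,
\begin{equation}\label{star}
J_\tau(Q)=Y_\tau+\E_Q\Big[K_T-K_\tau+\int_\tau^TG_s(q_s)ds\Bigm|\F_\tau\Big]
\quad Q\text{-a.s.}
\end{equation}
\end{Proposition}

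\begin{proof}
By definition, $R=Y_0-z\cdot M+\int_0^\cdot\langle z_s,q_s\rangle_sds$. If $D$ is
the density process of $Q$, then
\[
[z\cdot M,D]=\int_0^\cdot D_s\vartheta_s\cdot\eta_sds+(D_-\varphi\psi)\star\mu .
\]
This process has locally integrable variation, by \eqref{pairing} and because
$\int_0^TD_s(\ell_s(q_s)+\rho_s)ds$ is finite $P$-a.s. Its compensator is
$\int_0^\cdot D_s\langle z_s,q_s\rangle_sds$, so (T1) gives the first claim.

Suppose that $K$ is increasing. Then so is $B=K+\int_0^\cdot G_s(q_s)ds$. Since
$Y^*+L^q_T\in L^1(Q)$, localization and monotone convergence give
$\E_QB_T<\infty$. Thus $R^*\in L^1(Q)$ and $R$ is a martingale. Formula
\eqref{star} is optional stopping.
\end{proof}

\subsection{Existence of an optimal coefficient}

In view of \eqref{star}, a good coefficient is one with a small gap.

\begin{Lemma}\label{selection}
For each $\eps\in(0,1]$ there is a predictable $q^\eps$ with
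$G_t(q^\eps_t)\le\eps$ a.e. Under \Alsc{} this also holds for $\eps=0$. In both
cases $L^{q^\eps}_T<\infty$ a.s.
\end{Lemma}

\begin{proof}
The first claim is (T3) applied to the set $\{(t,\omega,q):G_t(q)\le\eps\}$, and
the last follows from \eqref{gap}. It remains to treat $\eps=0$.

Let $\mathcal C_n$ be the set of predictable $q$ with $G_t(q_t)\le1/n$ a.e. These
sets are nonempty, convex and decreasing. By \eqref{kappa} and \eqref{gap}, the
functional $\Phi(q)=\E\int_0^Th_t(q_t)dt$ is bounded on $\mathcal C_1$, so
$m_n=\inf_{\mathcal C_n}\Phi$ increases to a finite limit. Choose
$q^n\in\mathcal C_n$ with $\Phi(q^n)\le m_n+1/n$, and put
$u^n=\sqrt{1+\psi^n}-1$. Since $f''(x)=1/(1+x)$, for distinct $a,b\ge-1$ we have
\[
f(a)+f(b)-2f\Big(\frac{a+b}2\Big)\ge\frac{(a-b)^2}{4(1+a\vee b)}
\ge\frac14\big(\sqrt{1+a}-\sqrt{1+b}\big)^2 .
\]
For $k\ge n$ the midpoint of $q^n$ and $q^k$ lies in $\mathcal C_n$, and therefore
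\[
\frac14\,\E\Big[\int_0^T|\eta^n_t-\eta^k_t|^2dt+(u^n-u^k)^2\star\nu_T\Big]
\le\Phi(q^n)+\Phi(q^k)-2m_n\xrightarrow[n\to\infty]{}0 .
\]
Along a subsequence, $q^n$ thus converges a.e.\ to a predictable $q$, and
$v=\sup_n|u^n|$ satisfies $\E[v^2\star\nu_T]<\infty$. Now $|\psi^n|\le2v+v^2$, and
$(0,2v+v^2)$ is an integrand. So \Alsc{} gives
$\ell_t(q_t)\le\liminf_n\ell_t(q^n_t)\le\rho_t$ a.e.

For $c\in\mathbb N$, apply Fatou's lemma on $(E,\nu_t)$ to the nonnegative
functions $f(\psi^n_t)+f^*(c|\varphi_t|)-c\varphi_t\psi^n_t$. As
$h_t(q^n_t)\le\kappa(1+\rho_t)$ and $h^*_t(cz_t)<\infty$, we obtain
\[
\limsup_n\langle z_t,q^n_t\rangle_t
\le\langle z_t,q_t\rangle_t+\kappa(1+\rho_t)/c\quad\text{a.e.}
\]
Letting $c\to\infty$, we conclude that $G_t(q_t)\le\liminf_nG_t(q^n_t)=0$ a.e.
\end{proof}

\section{The BSDE with jumps}\label{sec:bsde}

We build a candidate solution from coefficients with bounded penalty only. Let
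$\B_t$ be the set of predictable $q$ that vanish on $[0,t]$ and for which $L^q_T$
is bounded. By \eqref{bounded} and Lemma~\ref{entropy}, each $q\in\B_t$ defines
$Q^q\in\Qf$, with density process $D^q$ and with $Q^q=P$ on $\F_t$. Put
\begin{equation}\label{Y}
Y_t=\essinf_{q\in\B_t}J_t(Q^q),\qquad\text{where}\quad
J_t(Q^q)=\E\big[D^q_T(X+L^q_T)\mid\F_t\big].
\end{equation}
The following is the usual Bellman principle, as in \citet{EK}. For this class of
coefficients it has a short direct proof.

\begin{Proposition}\label{bellman}
For each $t$ there are $q^n\in\B_t$ with $J_t(Q^{q^n})\downarrow Y_t$. The
process $Y$ has a version in $\Dexp$, with $Y_T=X$. For every $q\in\B_0$, the
process $Y+L^q$ is a $Q^q$-submartingale.
\end{Proposition}

\begin{proof}
If $q,q'\in\B_t$ and $F\in\F_t$, then $q\one_F+q'\one_{F^c}$ belongs to $\B_t$ and
has cost $J_t(Q^q)\one_F+J_t(Q^{q'})\one_{F^c}$. So the family in \eqref{Y} is
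directed downwards. This gives the sequence $(q^n)$, and we may take $q^1=0$.

The choice $q=0$ gives $Y_t\le\E[X\mid\F_t]$, and \eqref{ent} with
$\zeta=-\kappa X$ gives $-\kappa Y_t\le c_0+\log\E[e^{-\kappa X}\mid\F_t]$. By
Jensen's inequality,
\begin{equation}\label{Ybound}
e^{\kappa|Y_t|}\le e^{c_0}\,\E\big[e^{\kappa|X|}\mid\F_t\big].
\end{equation}

Let $s\le t$ and $q\in\B_s$. The coefficient $q\one_{[0,t]}+q^n$ belongs to $\B_s$
and has terminal density $D^q_tD^{q^n}_T$. Hence, by dominated convergence,
\[
Y_s\le\E\big[D^q_t\big(J_t(Q^{q^n})+L^q_t\big)\mid\F_s\big]
\xrightarrow[n\to\infty]{}\E\big[D^q_t(Y_t+L^q_t)\mid\F_s\big].
\]
Given $q\in\B_0$, apply this to $q\one_{(s,T]}$, add $L^q_s$ and multiply by
$D^q_s$. We find that $D^q(Y+L^q)$ is a $P$-submartingale, which means that
$Y+L^q$ is a $Q^q$-submartingale.

In particular $Y$ is a $P$-submartingale. Its right limits $Y_{t+}$ along the
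rationals, completed by $Y_{T+}=X$, form a c\`adl\`ag process, and
$Y_{t+}\ge Y_t$ a.s. Conversely, for $q\in\B_t$ let $s\downarrow t$ in
\[
D^q_s(Y_s+L^q_s)\le\E\big[D^q_T(X+L^q_T)\mid\F_s\big].
\]
This gives $Y_{t+}\le J_t(Q^q)$, so $Y_{t+}=Y_t$ a.s. The c\`adl\`ag version
belongs to $\Dexp$ by \eqref{Ybound} and Doob's inequality.
\end{proof}

Let $r^*(t,y,\widetilde y)=\sup_{\eta,\psi}\{y\cdot\eta+\int_E\widetilde
y\psi\,d\lambda-r(t,\eta,\psi)\}$, where the supremum is over the pairs for which
all terms are finite. Consider the BSDE
\begin{equation}\label{BSDE}
\left\{
\begin{aligned}
dV_t&=\Big(\delta_tV_t-\alpha U_t+\beta r^*\Big(t,\frac{Z_t}\beta,
\xi_t\frac{\widetilde Z_t}\beta\Big)\Big)dt-Z_tdW_t
-\int_E\widetilde Z_t(x)\widetilde\mu(dt,dx),\\
V_T&=\overline\alpha\,\overline U_T .
\end{aligned}\right.
\end{equation}
By a solution we mean a process $V\in\Dexp$ and an integrand $(Z,\widetilde Z)$
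such that the drift is pathwise integrable and \eqref{BSDE} holds.

\begin{Theorem}\label{main}
Assume \Ar{} and \Au.
\begin{enumerate}
\item[(i)] The BSDE \eqref{BSDE} has a unique solution, and it belongs to
$\Dexp\times\mathcal H^{2,p}\times\mathcal H^{2,p}_\lambda$ for every $p\ge1$.
\item[(ii)] $V$ is the value process: $V_\tau=V(Q,\tau)$ $Q$-a.s.\ for every
$Q\in\Qf$ and every stopping time $\tau\le T$. A probability $Q\in\Qf$ minimizes
$\Gamma$ if and only if, $dt\otimes Q$-a.e., its coefficient attains the supremum
that defines $r^*(t,Z_t/\beta,\xi_t\widetilde Z_t/\beta)$.
\item[(iii)] If \Alsc{} also holds, then some $Q^*\in\Qf$ minimizes $\Gamma$.
\end{enumerate}
\end{Theorem}

\begin{proof}
The substitution $Y_t=S_tV_t+\alpha\int_0^tS_sU_sds$, $z_t=S_t(Z_t,\widetilde
Z_t)$ preserves the spaces in (i) and turns \eqref{BSDE} into
\begin{equation}\label{reduced}
Y=Y_0+\int_0^\cdot g_s(z_s)ds-z\cdot M,\qquad Y_T=X .
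\end{equation}
In Steps 1 and 2, $Y$ is the submartingale \eqref{Y}, and $z$, $K$, $G$, $\rho$
are attached to it as in Section~\ref{estimates}. To solve \eqref{reduced} we must
show that $K=0$.

\medskip\noindent\textbf{Step 1: $K$ is increasing.}
Fix $\eps\in(0,1)$ and take $q^\eps$ from Lemma~\ref{selection}. The stopping
times $\tau_n=T\wedge\inf\{t:L^{q^\eps}_t\ge n\}$ equal $T$ for large $n$, almost
surely. Put $q=(1-\eps)q^\eps\one_{(0,\tau_n]}$. By convexity, $q\in\B_0$ and
$G_t(q_t)\le\eps(1+\rho_t)$ on $(0,\tau_n]$. The jumps of $q\cdot M$ are larger
than $-1$, so $Q^q\sim P$. Under $Q^q$, the process $Y+L^q$ is a submartingale by
Proposition~\ref{bellman}, and its predictable part of finite variation is
$K+\int_0^\cdot G_s(q_s)ds$ by Proposition~\ref{identity}. This part is therefore
increasing. Hence $K+\eps\int_0^\cdot(1+\rho_s)ds$ is increasing on $[0,\tau_n]$,
$P$-a.s. Let $n\to\infty$ and then $\eps\to0$.

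\medskip\noindent\textbf{Step 2: $K=0$.}
Fix $t$, and let $Q^n=Q^{q^n}$ with $(q^n)$ as in Proposition~\ref{bellman}. By
Step~1 and \eqref{star},
\[
0\le\E_{Q^n}[K_T-K_t\mid\F_t]\le J_t(Q^n)-Y_t\longrightarrow0\quad P\text{-a.s.}
\]
For $m\ge1$, apply \eqref{ent} to $Q^n$ and $\zeta=-\kappa X-m(K_T-K_t)$. As
$n\to\infty$ the left-hand side tends to $-\kappa Y_t$, whatever the value of $m$.
Letting $m\to\infty$ on the right-hand side, we obtain
\begin{equation}\label{key}
\E\big[e^{-\kappa X}\one_{\{K_T=K_t\}}\mid\F_t\big]\ge e^{-c_0-\kappa Y_t}.
\end{equation}
Now fix $a>0$. Since $K$ is predictable and right-continuous with $K_0=0$, the
time $\sigma=\inf\{t\le T:K_t\ge a\}$, with $\inf\emptyset=\infty$, is predictable
and positive. Consider the martingale
\[
N_t=\E\big[e^{-\kappa X}\one_{\{\sigma>T\}}\mid\F_t\big].
\]
If $t<\sigma$ and $K_T=K_t$, then $\sigma>T$. So \eqref{key} gives
$N_t\ge e^{-c_0-\kappa Y^*}$ a.s.\ on $\{t<\sigma\}$. Using rational $t$, we get
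$N_{\sigma-}>0$ on $\{\sigma\le T\}$, whereas $N_\sigma=0$ on this event. But $N$
cannot jump at the predictable time $\sigma$. Thus $P(\sigma\le T)=0$ for every
$a>0$, that is, $K=0$.

\medskip\noindent\textbf{Step 3: every solution is the value process.}
Let now $(Y,z)$ be any solution of \eqref{reduced} with $Y\in\Dexp$. Since
$g\ge0$ and $Y^*$ is integrable, $Y$ is a submartingale and \eqref{reduced} is its
Doob--Meyer decomposition. So Section~\ref{estimates} applies, with $K=0$. Fix
$Q\in\Qf$, with model $(D,q)$, and a stopping time $\tau\le T$. By \eqref{star},
$J_\tau(Q')\ge Y_\tau$ $Q$-a.s.\ for every $Q'\in\Qf$ that agrees with $Q$ on
$\F_\tau$.

For the converse, take $q^\eps$ from Lemma~\ref{selection} and consider the model
\[
q'=q\one_{[0,\tau]}+q^\eps\one_{(\tau,T]},\qquad
D'=D_{\cdot\wedge\tau}\;\mathcal E\big((q^\eps\one_{(\tau,T]})\cdot M\big).
\]
We check that it defines an element of $\Qf$. Let
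$\tau_n=T\wedge\inf\{t\ge\tau:L^{q^\eps}_t-L^{q^\eps}_\tau\ge n\}$. By
\eqref{bounded},
\[
\Lambda_n:=\E\int_0^{\tau_n}D'_s\ell_s(q'_s)ds\le\E_QL^q_\tau+n<\infty .
\]
By Lemma~\ref{entropy}, the model $(D'_{\cdot\wedge\tau_n},q'\one_{[0,\tau_n]})$
defines $Q^n\in\Qf$, which agrees with $Q$ on $\F_\tau$ and has expected penalty
$\Lambda_n$. We use the martingale of Proposition~\ref{identity} between $\tau$
and $\tau_n$, and \eqref{ent} with $t=0$ and $\zeta=2\kappa Y^*$. They give,
respectively,
\[
\E_{Q^n}Y_{\tau_n}+\Lambda_n\le\E_Q[Y_\tau+L^q_\tau]+\eps T,\qquad
\E_{Q^n}Y^*\le\frac{\Lambda_n}2+\frac{c_0+\log\E e^{2\kappa Y^*}}{2\kappa}.
\]
Since $Y_{\tau_n}\ge-Y^*$, the sequence $(\Lambda_n)$ is bounded. By monotone
convergence, $\E\int_0^TD'_s\ell_s(q'_s)ds<\infty$. So $(D',q')$ defines
$Q'\in\Qf$, which agrees with $Q$ on $\F_\tau$, and \eqref{star} gives
\begin{equation}\label{near}
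J_\tau(Q')\le Y_\tau+\eps T\quad Q\text{-a.s.}
\end{equation}
As $\eps>0$ is arbitrary, \eqref{J} shows that $V_\tau=V(Q,\tau)$ $Q$-a.s.

\medskip\noindent\textbf{Step 4: conclusion.}
Steps 1 and 2 provide a solution, and Lemma~\ref{moments} gives its
integrability. By Step~3, every solution satisfies $V_t=V(P,t)$. This determines
$Y$, and then $z$ by the uniqueness of the decomposition \eqref{DM}. So (i) holds.
Step~3 also gives $\inf\Gamma=Y_0$, while
$\Gamma(Q)=Y_0+\E_Q\int_0^TG_s(q_s)ds$ by \eqref{star}. Hence $Q$ is optimal
exactly when $G_s(q_s)=0$ $dt\otimes Q$-a.e., which completes (ii). Under \Alsc{}
we may take $\eps=0$ in Step~3. With $Q=P$ and $\tau=0$, inequality \eqref{near}
then says that $Q^*=Q'$ is optimal, which is (iii).
\end{proof}

The comparison theorem now follows from the definition of the value.

\begin{Corollary}\label{comparison}
Let $V^1$ and $V^2$ be the first components of the solutions of \eqref{BSDE} for
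data $(U^1,\overline U^1_T)$ and $(U^2,\overline U^2_T)$ that satisfy \Au. If
$U^1\le U^2$ and $\overline U^1_T\le\overline U^2_T$, then $V^1\le V^2$.
\end{Corollary}

\begin{proof}
The set $\Qf$ does not depend on $(U,\overline U_T)$, and $\widetilde V(Q,t)$ is
nondecreasing in these data. So the same is true of $V_t=V(P,t)$.
\end{proof}

\section{Appendix: on the hypotheses}

The first two remarks show that the hypotheses we have removed are real
restrictions. The third explains the form of \Alsc.

\begin{Remark}
The Lindeberg condition of \citet{KMT} asks that
$(|\psi^n|^2\one_{\{|\psi^n|\ge\eps\}})\star\nu_T\to0$ in probability, for
$0<\eps\le1$, whenever the locally square integrable martingales $q^n\cdot M$
tend to $0$ a.s.\ at each time. As stated, it fails whenever $\lambda\ne0$. Take a
set $F$ with $0<\lambda(F)<\infty$, and put $b_t=\nu([0,t]\times F)$ and
$\psi^n_t=\sqrt n\,\one_F\one_{\{b_t\le1/n\}}$. The process $b$ is continuous and
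strictly increasing, and the first point of $\mu$ in $F$ comes at a positive
time. Hence $\psi^n\star\widetilde\mu\to0$ uniformly, a.s. However, the Lindeberg
sum equals $(nb_T)\wedge1$, which tends to $1$.
\end{Remark}

\begin{Remark}
It can happen that no optimal probability is equivalent to $P$. Let $\mu$ be a
Poisson measure with $\xi=1$ and $\lambda$ a unit point mass. Let
$r=\frac12|\eta|^2$ if $-1\le\psi\le0$, and $r=\infty$ otherwise. Take $U=0$,
$\overline\alpha=1$, and for $\overline U_T$ the indicator of the event that a jump
occurs. Then \Ar, \Au{} and \Alsc{} hold. The coefficient $q=(0,-1)$ has cost $0$,
while $\Gamma(Q)>0$ for every $Q\in\Qf$ equivalent to $P$.
\end{Remark}

\begin{Remark}
Outside the framework recalled in Remark~\ref{source}, lower semicontinuity on
$L^2(\lambda)$ does not suffice for Theorem~\ref{main}(iii). Let $\mu$ be a Poisson
measure with $\xi=1$ and $\lambda$ finite, nonzero and nonatomic. Choose $k\ge0$
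with $\int_Ef(k)d\lambda<\infty$ and $k\notin L^2(\lambda)$. Let
$r=\frac12|\eta|^2$ if $\psi\in L^2(\lambda)$ and $0\le\psi\le k$, and $r=\infty$
otherwise. Take $\delta=U=0$, $\overline\alpha=1$ and
$\overline U_T=-\mu([0,T]\times E)$. Then
$\Gamma(Q)\ge-\E_Q[(1+\psi)\star\nu_T]>-T\int_E(1+k)d\lambda$ for all $Q\in\Qf$,
and the coefficients $(0,k\wedge n)$ approach this bound. Parts (i) and (ii) of
the theorem still apply.
\end{Remark}

\end{document}
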